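# Minimax Regret for Reinforcement Learning with General Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distortion risk measure scores a policy by weighting the quantiles of its return with a distribution function $G$. For tabular problems with returns in $[0,1]$ and an $L$-Lipschitz $G$, Bastani, Ma, Shen and Xu proved regret $\tilde O(L\sqrt{HS^3AK})$ and left open whether the risk-neutral dependence on the number of states is attainable. We show that it is, and we determine the dependence on $G$. For every Lipschitz distortion, the minimax regret after a burn-in is $\tilde\Theta(\kappa(G)\sqrt{SAK})$, where $\kappa(G)=\operatorname{ess\,sup}_t G'(t)\sqrt{t(1-t)}$. We assume neither concavity of $G$ nor regularity of the reward distributions. The same rate holds for the non-Lipschitz Wang and Tversky–Kahneman distortions. More generally, every objective that is $L$-Lipschitz in Wasserstein distance admits regret $\tilde O(L\sqrt{SAK})$, up to a lower-order term. The proof combines a law of total variance at every scale of a chaining argument with a procedure that rehearses policies on stored transitions before playing their mixture.

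## 1 Introduction

Reinforcement learning (RL) usually maximizes the mean return. Many applications care about other features of the return distribution. A safety requirement concerns its lower tail, a best-of-$n$ deployment concerns its upper tail, and models of human preference overweight both [16]. Distortion risk measures express all of these by averaging quantiles against a distribution function $G$.

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and returns scaled to $[0,1]$. For the mean, the minimax regret over a large number $K$ of episodes is $\tilde\Theta(\sqrt{SAK})$ [1, 8]. Bastani et al. [2] gave the first bound for all $L$-Lipschitz distortions, which in this scaling is $\tilde O(L\sqrt{HS^3AK})$. They pointed out the extra factor of $S$ and left its removal to future work.

The rate $\sqrt{SAK}$ has since been reached for conditional value-at-risk (CVaR) and optimized certainty equivalents [6, 17, 18]. These objectives reduce to expected-utility problems indexed by one scalar threshold. A general distortion raises two further difficulties. The relevant utilities form an infinite-dimensional family, so a single union bound is too costly. Moreover, when $G$ is not concave, the optimal policy may have to randomize, and the learner must reproduce an entire return distribution in each episode. We therefore ask:

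> *Is RL with a general distortion statistically as easy as RL with the mean, and which feature of the distortion determines its regret?*

### 1.1 Our Contributions

**The minimax rate of every Lipschitz distortion.** We prove the regret bound
$$\tilde O\big(\kappa(G)\sqrt{SAK}+LHS^2A\big)$$
and a lower bound that matches the first term for each individual $G$ (Corollary 1 and Theorem 4). Since $\kappa(G)\le L/2$, the leading term improves on [2] by a factor of at least $S\sqrt H$, up to logarithms. This answers their question.

**All Wasserstein-Lipschitz objectives.** The upper bound holds, with $L$ in place of $\kappa(G)$, for every $L$-Lipschitz functional of the return distribution (Theorem 3). Regret is charged separately in each episode, so errors cannot cancel across episodes.

**Value estimation for all utilities at once.** Along an optimal policy for one utility, the difference between the optimal values of two utilities is a submartingale. Its total variance is therefore small when the utilities are close. This offsets the entropy of the utility class at every scale (Theorem 1).

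**Rehearsal on stored transitions.** We build randomized policies by running an approachability algorithm on previously collected transitions, using each transition once. Playing the resulting mixture replenishes the store (Theorem 2).

Our results are statistical. The algorithm maximizes the objective by exhaustive search, where [2] assumes a planning oracle, and we do not claim polynomial running time.

### 1.2 Related Work

**Regret for static risk measures.** For CVaR at level $\tau$, Wang, Kallus and Sun [17] proved the lower bound $\Omega(\sqrt{SAK/\tau})$ and matched it under a density condition. Chen [6] removed that condition. Wang et al. [18] obtained $\sqrt{SAHK}$ regret for optimized certainty equivalents. Chen et al. [7] proved $\sqrt K$ regret for Lipschitz risk measures with function approximation, in terms of the complexity of the function class. Planning with spectral risk is studied in [3], and sample complexity for a class of static risks in [5]. To our knowledge, no earlier bound attains $\sqrt{SAK}$ on the class of [2] or identifies the dependence on a general $G$.

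**Techniques.** Our error decomposition follows UCBVI [1], and bonuses proportional to $1/n$ were shown to be minimax optimal by Lee and Oh [11]. Applying Bernstein's inequality on a grid of thresholds, so that value estimates hold at a data-dependent threshold, appears in [12, 17]. We use that step at each scale of a chaining argument with one-sided approximations, in the spirit of [15]. Approachability through scalarized RL problems appears in [14, 20], where the guarantee concerns an average over episodes. The difference between averaged and per-episode guarantees is emphasized in [9]. Queues of samples were used to drive online learners in [10, 13].

## 2 Background

### 2.1 Episodic MDPs

Each state–action pair $x=(s,a)$ has an unknown law $P_x$ for the next state and the reward $r\in[0,1]$. An episode starts at a fixed state $s_1$ with accumulated reward $y_1=0$. We set $y_{h+1}=\min\{1,y_h+r_h\}$, and the return is $Z=y_{H+1}$. The cap is inactive in the model of [17], and also in that of [2] after dividing rewards by $H$. A random initial state costs one extra state and one extra step.

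Policies may be randomized and history-dependent. Let $\mu^\pi$ be the law of $Z$ under $\pi$. Given an objective $\Phi$ on laws on $[0,1]$, the learner selects a policy $\pi^{(k)}$ before episode $k$ and incurs
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(\Phi^*-\Phi(\mu^{\pi^{(k)}})\big),\qquad \Phi^*=\sup_\pi\Phi(\mu^\pi).$$

We write $F_\mu$ for the distribution function of $\mu$, $W_1(\mu,\nu)=\int_0^1|F_\mu-F_\nu|$ for the Wasserstein distance, and $\langle u,\mu\rangle=\int u\,d\mu$. For Lipschitz $u$,
$$\langle u,\nu\rangle-\langle u,\mu\rangle=\int_0^1u'(z)\big(F_\mu(z)-F_\nu(z)\big)\,dz.\tag{1}$$
The letter $C$ denotes universal constants that may change between occurrences.

### 2.2 Expected-Utility Planning

At accumulated reward $y$, let $P_xV$ and $\mathrm{Var}_x(V)$ denote the mean and variance of $V(s',\min\{1,y+r\})$ under $(s',r)\sim P_x$. For a Lipschitz utility $u$, define
$$V^u_{H+1}(s,y)=u(y),\qquad V^u_h(s,y)=\max_aP_{s,a}V^u_{h+1}.\tag{2}$$
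Then $V_1^u(s_1,0)=\max_\pi\langle u,\mu^\pi\rangle$, and the greedy policy attains the maximum [4]. By induction, $u\mapsto V^u$ is monotone and nonexpansive in the supremum norm, and $V^u_h(s,\cdot)$ inherits the Lipschitz constant of $u$.

### 2.3 Distortion Risk Measures

A distortion is an absolutely continuous nondecreasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(1)=1$. It defines the objective
$$\Phi_G(\mu)=\int_0^1F_\mu^{-1}(t)\,dG(t)=1-\int_0^1G(F_\mu(z))\,dz.\tag{3}$$
The quantity that governs its regret is
$$\kappa(G)=\operatorname*{ess\,sup}_{0<t<1}\,G'(t)\sqrt{t(1-t)}.$$

| Objective | Lipschitz constant | $\kappa(G)$ |
|---|---|---|
| Mean | $1$ | $1/2$ |
| CVaR at level $\tau\le1/2$ | $1/\tau$ | $\sqrt{(1-\tau)/\tau}$ |
| Expected worst or best of $n$ runs | $n$ | $\Theta(\sqrt n)$ |
| Any concave (spectral) or convex $G$ | $L$ | at most $\sqrt L$ |
| Mean of the central $\tau$-fraction | $1/\tau$ | $1/(2\tau)$ |

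The fourth row follows from $tG'(t)\le1$ for concave $G$ and $(1-t)G'(t)\le1$ for convex $G$.

## 3 Risk-Sensitive Learning through Utilities

### 3.1 A Weighted Distance

Fix $\kappa,L>0$ and let $\sigma=\kappa/L$. With the convention $\sigma/0=\infty$, define
$$\rho_\nu(z)=\min\Big\{1,\frac{\sigma}{\sqrt{\min\{F_\nu(z),1-F_\nu(z)\}}}\Big\},\qquad d_\nu(\mu)=\int_0^1\rho_\nu\,|F_\mu-F_\nu|.$$

**Assumption 1.** For all laws $\mu,\nu$ on $[0,1]$, we have $\Phi(\nu)-\Phi(\mu)\le L\,d_\nu(\mu)$.

Since $\rho_\nu\le1$, such an objective is $L$-Lipschitz in $W_1$. The parameter $\kappa$ records that it may be less sensitive away from the tails.

**Proposition 1 (Covered objectives).** *An objective that is $L$-Lipschitz in $W_1$ satisfies Assumption 1 with $\kappa=L$. If $G$ is nondecreasing and $L$-Lipschitz, the last expression in (3) satisfies Assumption 1 with any $\kappa\ge4\kappa(G)$.*

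Appendix A gives the proof. The utilities dual to $d_\nu$ form the class
$$\mathcal U_\nu=\{u\text{ Lipschitz on }[0,1]:\ u(0)=0,\ |u'|\le\rho_\nu\text{ a.e.}\}.$$
To measure their variance, let $z_\nu=\min\{z:F_\nu(z)\ge1/2\}$ and set
$$\Psi_\nu(z)=\frac1K+\Big|\int_{z_\nu}^z\rho_\nu^2\Big|\in[1/K,2].$$
We have $\langle\Psi_\nu,\nu\rangle=1/K+\int\rho_\nu^2\min\{F_\nu,1-F_\nu\}\le1/K+\sigma^2$. Since $|\Psi_\nu'|\le\rho_\nu$, identity (1) gives
$$\langle\Psi_\nu,\mu\rangle\le\sigma^2+1/K+d_\nu(\mu)\quad\text{for every }\mu.\tag{4}$$

### 3.2 Optimistic Planning

Given $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$, set
$$\iota=\Big\lceil2\ln\frac{4SAHK}{\delta}\Big\rceil,\quad \eta=\min\Big\{\frac1{14},\frac1\sigma\sqrt{\frac{SA\iota^5}{K}}\Big\},\quad \beta=C_0\Big(\frac{\iota^4}\eta+HS\iota\Big),\quad n_0=4H\iota.$$

Each pair $x$ has a first-in-first-out queue that initially holds $n_0$ *halt tokens*. Every transition observed at $x$ is appended to this queue. Let $m(x)$ count the items removed from it, including tokens.

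The learner works in epochs. At the start of an epoch it freezes
$$\bar m(x)=\max\{1,m(x)\},\qquad b(x)=\min\{4,\beta/\bar m(x)\},$$
together with the empirical law $\hat P_x$ of the transitions *already removed* from queue $x$. This law is arbitrary if there are none. A pair is *known* if $b(x)<4$. For each utility $u$, define
$$\hat V^u_{H+1}(s,y)=u(y),\qquad \hat Q^u_h(s,y,a)=\min\{2,\ \hat P_{s,a}\hat V^u_{h+1}+b(s,a)\},\qquad \hat V^u_h=\max_a\hat Q^u_h.$$
Let $\hat\pi^u$ be the greedy policy, with ties broken by action index, and write $\hat V(u)=\hat V^u_1(s_1,0)$.

Fix a finite $1/K$-net $\mathcal N$ of the laws on $[0,1]$ in the distance $W_1$. A law $\nu\in\mathcal N$ is *plausible* if
$$\langle u,\nu\rangle\le\hat V(u)+\eta\sigma^2+2/K\quad\text{for all }u\in\mathcal U_\nu.\tag{5}$$

### 3.3 Rehearsal

Online gradient ascent [21] over utilities produces greedy policies whose average return law approaches a plausible target. An individual greedy policy can have a poor objective value, so we evaluate these policies on stored data.

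A *rehearsal* simulates an episode. Whenever it needs a transition at $x$, it removes the next item from queue $x$. It halts if that item is a token.

**Algorithm 1 (Rehearse and Play).** Repeat the following epoch until $K$ real episodes have been played.

1. Freeze $\bar m$, $b$ and $\hat P$. Let the target $\nu$ maximize $\Phi$ among plausible laws. If none exists, take any $\nu\in\mathcal N$.
2. Set $\phi\equiv0$ on $[0,1]$. Repeat the following two steps until $m(x)\ge2\bar m(x)$ for some $x$, or until the total number of rehearsals reaches $\lceil K/8\rceil$.
   - Set $u(z)=\int_0^z\phi\rho_\nu$ and rehearse $\hat\pi^u$.
   - If the rehearsal finishes with return $Z$, update $\phi\leftarrow\operatorname{clip}_{[-1,1]}\big(\phi+\eta\rho_\nu(\mathbf 1\{Z\le\cdot\}-F_\nu)\big)$. If it halts, leave $\phi$ unchanged.
3. Let $\ell$ be the number of rehearsals in this epoch. Play the uniform mixture of their $\ell$ policies for $8\ell$ real episodes, appending all observed transitions to the queues.

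If a rehearsal meets an empty queue, the algorithm plays arbitrarily from then on. The mixture in step 3 draws a policy afresh in every episode, so its return law is the average of the $\ell$ return laws.

## 4 Theoretical Guarantees

We first bound the planning error, then the distance between the played policy and its target. These two bounds give the regret guarantee, which we then match from below.

### 4.1 Value Estimation Guarantees

For an episode $x_1,\dots,x_H$, let $B$ be the sum of $b(x_h)$ up to and including the first pair that is not known. If all pairs are known, the sum runs over the whole episode.

**Theorem 1 (Planning for all utilities).** *With probability at least $1-\delta/2$, the following hold in every epoch, for every law $\nu$ and every $u\in\mathcal U_\nu$.*

*(a) Every policy $\pi$ satisfies $\langle u-\eta\Psi_\nu,\mu^\pi\rangle\le\hat V(u)$.*

*(b) The policy $\pi=\hat\pi^u$ satisfies $\hat V(u)\le\langle u+\eta\Psi_\nu,\mu^\pi\rangle+8\,\mathbb E^\pi B$.*

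The proof appears in Appendix B. At scale $2^{-j}$ the utility class has entropy $\tilde O(2^j)$, while the corresponding increment of the value function has total variance proportional to $2^{-j}$. The infinite dimension of the class therefore costs only logarithmic factors.

### 4.2 Rehearsal Guarantees

Let $\pi_i$ be the policy of the $i$th rehearsal, and let $\bar B_i=\mathbb E^{\pi_i}B$, computed with the bonuses of its epoch.

**Theorem 2 (Reaching the target).** *Under Assumption 1, the following hold with probability at least $1-\delta$.*

*(a) No rehearsal meets an empty queue, and $\sum_i\bar B_i\le9\beta SA\iota$.*

*(b) Consider any epoch, with target $\nu$ and a set $\mathcal I$ of $\ell$ rehearsals, of which $q$ halt. Then $\Phi(\nu)\ge\Phi^*-L/K$, and the return law $\bar\mu$ of the played mixture satisfies*
$$\ell\,d_\nu(\bar\mu)\le28\eta\sigma^2\ell+\frac{5\ell}K+\frac{4\iota}\eta+4q+16\sum_{i\in\mathcal I}\bar B_i.$$

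Appendix C contains the proof. In expectation, step 3 visits each pair at least eight times as often as the rehearsals did. This supplies enough data for the next epoch, in which no count can much more than double.

### 4.3 End-to-End Regret Guarantees

**Theorem 3 (Regret).** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le C\kappa\sqrt{SAK\iota^5}+CLHS^2A\iota^5.$$

**Corollary 1 (Distortions).** *For every $L$-Lipschitz distortion $G$, regret $\tilde O(\kappa(G)\sqrt{SAK}+LHS^2A)$ is attainable with high probability. If we assume only that $\kappa(G)<\infty$ and $G'\in L^p[0,1]$ for some $p>2$, the attainable regret is*
$$\tilde O\Big(\kappa(G)\sqrt{SAK}+\|G'\|_p\,(HS^2A)^{1-1/p}K^{1/p}\Big).$$

Both results are proved in Appendix D. Taking $\delta=1/(2K)$ gives the same bounds in expectation. In Theorem 3, the first term dominates once $K\ge(L/\kappa)^2H^2S^3A\iota^5$.

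The second part of the corollary applies whenever $G'(t)=O((t(1-t))^{\gamma-1})$ for some $\gamma>1/2$. This includes the Wang transform [19] and the Tversky–Kahneman weighting functions with their fitted exponents $0.61$ and $0.69$ [16].

### 4.4 A Matching Lower Bound

**Theorem 4 (Lower bound for each distortion).** *Let $G$ be a distortion and let $0<\kappa'<\kappa(G)$. There is $K_0=K_0(G,\kappa')$ with the following property. If $S\ge3$, $A\ge2$, $H\ge2\log_2S$ and $K\ge K_0SA$, then every learner has*
$$\mathbb E\,\mathrm{Reg}(K)\ge\kappa'\sqrt{SAK}/768$$
*on some MDP with rewards in $\{0,1/H\}$.*

The proof, in Appendix E, uses the standard tree construction [8] at a quantile level where $G'(t)\sqrt{t(1-t)}$ is nearly maximal.

## 5 Conclusions

After a burn-in and up to logarithms, the minimax regret of tabular RL with any Lipschitz distortion is $\kappa(G)\sqrt{SAK}$. Neither the infinite-dimensional family of utilities nor the need to randomize worsens the dependence on the size of the MDP. The optimal burn-in and the exact logarithmic factors remain open.

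## References

[1] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[2] O. Bastani, Y. J. Ma, E. Shen, W. Xu. Regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2022.

[3] N. Bäuerle, A. Glauner. Minimizing spectral risk measures applied to Markov decision processes. Math. Methods Oper. Res., 2021.

[4] N. Bäuerle, U. Rieder. More risk-sensitive Markov decision processes. Math. Oper. Res., 2014.

[5] C. Chávez, Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

[6] Yuanlong Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

[7] Yu Chen, X. Zhang, S. Wang, L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. ICML, 2024.

[8] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

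[9] Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

[10] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[11] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[12] Y. Liang, X. Yu. Risk-averse inference-time diffusion model alignment with finite-sample guarantees. arXiv:2610.17579, 2026.

[13] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.

[14] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.

[15] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.

[16] A. Tversky, D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. J. Risk Uncertain., 1992.

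[17] K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.

[18] K. Wang, D. Liang, N. Kallus, W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.

[19] S. Wang. A class of distortion operators for pricing financial and insurance risks. J. Risk Insur., 2000.

[20] T. Yu, Y. Tian, J. Zhang, S. Sra. Provably efficient algorithms for multi-objective competitive RL. ICML, 2021.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

## A Proof of Proposition 1

If $\kappa=L$, then $\rho_\nu\equiv1$ and $d_\nu(\mu)=W_1(\mu,\nu)$. This proves the first claim.

For the second, note that $(v(1-v))^{-1/2}\le v^{-1/2}+(1-v)^{-1/2}$ on $(0,1)$. Integrating $G'$ between $t$ and $t'$ gives
$$|G(t')-G(t)|\le2\kappa(G)\Big(|\sqrt{t'}-\sqrt t|+|\sqrt{1-t'}-\sqrt{1-t}|\Big)\le\frac{4\kappa(G)|t'-t|}{\sqrt{\min\{t,1-t\}}}.$$
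We also have $|G(t')-G(t)|\le L|t'-t|$. Take the smaller bound with $t=F_\nu(z)$ and $t'=F_\mu(z)$, and integrate over $z$. ∎

## B Proof of Theorem 1

We generate the environment from mutually independent variables $\omega_{x,1},\omega_{x,2},\ldots\sim P_x$. The $n$th real visit to $x$ returns $\omega_{x,n}$. Let $\hat P_x^n$ be the empirical law of the first $n$ of them. Because the queues are first-in-first-out, a known pair has $\hat P_x=\hat P_x^n$ with $n=\bar m(x)-n_0\le KH$.

For a law $\nu$ and $u\in\mathcal U_\nu$, write $\rho=\rho_\nu$, $\Psi=\Psi_\nu$ and
$$w=u-\eta\Psi.$$
Then $-2\le w\le1$ and $|w'|\le2\rho\le2$. Let $\mathcal T_k$ be the class of functions
$$v(z)=\max_{1\le i\le k}\big\{\gamma_i-2\max\{\alpha_i-z,\,0,\,z-\alpha_i'\}\big\},\qquad\gamma_i\in[-2,1],\quad\alpha_i,\alpha_i'\in[0,1].$$
These classes increase with $k$ and do not depend on $\nu$ or $u$. Put $k_j=2^{j+1}\iota$. We use four lemmas, proved in Appendix F.

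**Lemma 1 (Approximation from below).** *Let $v_0$ be the constant $w(z_\nu)$. There are $v_j\in\mathcal T_{k_j}$ with $v_j\le w$ for $1\le j\le\iota$, such that for all $0\le j\le\iota$,*
$$|w-v_j|\le2^{1-j},\qquad(w-v_j)^2\le2^{2-j}\Psi.$$

Fix such functions for each $(\nu,u)$, and define
$$D^j_h=V_h^w-V_h^{v_j},\qquad c_h(s,y,a)=\frac1{8\iota}\sum_{j=0}^\iota2^j\,\mathrm{Var}_{s,a}(D^j_{h+1}).$$

**Lemma 2 (Total variance at all scales).** *For every policy $\pi$ started at $(h,s,y)$,*
$$\mathbb E^\pi\sum_{t=h}^Hc_t\le\mathbb E^\pi\Psi(Z)+V^w_h(s,y)-\mathbb E^\pi w(Z).$$

**Lemma 3 (Chaining).** *With probability at least $1-\delta/4$, for all $\nu$, $u\in\mathcal U_\nu$, $x=(s,a)$, $h$, $y$, $1\le n\le KH$ and $\theta\in(0,1]$,*
$$|(\hat P_x^n-P_x)V^w_{h+1}|\le\theta\,c_h(s,y,a)+\frac{C\iota^4}{\theta n}.$$

**Lemma 4 (Relative deviations).** *With probability at least $1-\delta/4$, the following holds for all $x$, $1\le n\le KH$ and $\theta\in(0,1]$. Every function $f(s',r)$ with values in $[0,4]$ that is $3$-Lipschitz in $r$ satisfies*
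$$|(\hat P_x^n-P_x)f|\le\theta P_xf+\frac{CS\iota}{\theta n}.$$

Work on the events of Lemmas 3 and 4. Fix an epoch, $\nu$ and $u$, and set $\Delta_h=\hat V_h^u-V_h^w$. By induction, $\hat V^u_h$ lies in $[-1,2]$ and is $1$-Lipschitz in $y$. Hence $\Delta_h\le4$ and $\Delta_h$ is $3$-Lipschitz in $y$. Also, $\hat Q^u_h=2$ at every pair that is not known.

For $C_0\ge32$, a known pair has $\bar m(x)>\beta/4\ge2n_0$, so its sample size satisfies $1/n\le2b(x)/\beta$. Suppose that $\Delta_{h+1}\ge0$ everywhere. Apply Lemma 3 with $\theta=\eta/2$, and apply Lemma 4 to $\Delta_{h+1}$ with $\theta=1/(2H)$. For large enough $C_0$, every known pair then satisfies
$$|(\hat P_x-P_x)\hat V^u_{h+1}|\le\frac\eta2c_h+\frac1{2H}P_x\Delta_{h+1}+b(x).\tag{6}$$

**Part (a).** Let $\pi^\circ$ be the greedy policy for $V^w$. Put $\lambda_h=(1-\frac1{2H})^{H+1-h}\in[\frac12,1]$ and
$$\Gamma_h(s,y)=\eta\,\mathbb E^{\pi^\circ}\Big[\lambda_h\Psi(Z)-\frac12\sum_{t=h}^Hc_t\ \Big|\ s_h=s,\ y_h=y\Big].$$
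Since $\pi^\circ$ is optimal for $w$, Lemma 2 gives $\Gamma_h\ge0$. Also $\Gamma_h\le2\eta\le1$.

We show $\Delta_h\ge\Gamma_h$ by backward induction. At $h=H+1$, both sides equal $\eta\Psi(y)$. For $h\le H$, let $a=\pi_h^\circ(s,y)$ and $x=(s,a)$. If $\hat Q^u_h(s,y,a)=2$, then $\Delta_h\ge1\ge\Gamma_h$. Otherwise $x$ is known, and the induction hypothesis allows us to use (6):
$$\Delta_h\ge\hat P_x\hat V^u_{h+1}+b(x)-P_xV^w_{h+1}\ge\Big(1-\frac1{2H}\Big)P_x\Gamma_{h+1}-\frac\eta2c_h\ge\Gamma_h.$$
The last step uses $c_t\ge0$. Thus $\Delta_h\ge0$ for all $h$. In particular, $\hat V(u)\ge V^w_1(s_1,0)\ge\langle w,\mu^\pi\rangle$ for every $\pi$.

**Part (b).** Let $\pi=\hat\pi^u$ and
$$R_h(s,y)=\hat V^u_h(s,y)-\mathbb E^\pi[w(Z)\mid s_h=s,\ y_h=y].$$
Then $0\le\Delta_h\le R_h\le4$ and $R_{H+1}=\eta\Psi$. If $\pi$ selects a pair $x$ that is not known, then $R_h\le4=b(x)$. If $x$ is known, (6) gives
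$$R_h\le\Big(1+\frac1{2H}\Big)P_xR_{h+1}+\frac\eta2c_h+2b(x).$$
Unroll this inequality until the first pair that is not known. All terms are nonnegative and $(1+\frac1{2H})^H\le\sqrt e$.

To obtain the stated coefficient of $\Psi$, we use this recursion with smaller values of $\theta$. Since $\Delta_{h+1}\ge0$, Lemmas 3 and 4 also apply with $\theta=\eta/4$ and $\theta=1/(4H)$. For large enough $C_0$, the recursion therefore holds with $\frac1{4H}$ and $\frac\eta4$ in place of $\frac1{2H}$ and $\frac\eta2$. As $(1+\frac1{4H})^H\le\frac43$, unrolling from $(s_1,0)$ yields
$$R_1\le\frac43\,\mathbb E^\pi\Big[\eta\Psi(Z)+\frac\eta4\sum_hc_h+2B\Big]\le\frac{5\eta}3\,\mathbb E^\pi\Psi(Z)+\frac\eta3R_1+\frac83\,\mathbb E^\pi B.$$
The second inequality uses Lemma 2 and $V_1^w\le\hat V^u_1$. Since $\eta\le1/14$, it follows that $R_1\le2\eta\,\mathbb E^\pi\Psi(Z)+8\,\mathbb E^\pi B$. Substituting $R_1=\hat V(u)-\langle u-\eta\Psi,\mu^\pi\rangle$ proves (b). ∎

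## C Proof of Theorem 2

**The ideal rehearsal process.** Run steps 1 and 2 for $\lceil K/8\rceil$ rehearsals in total, with queue $x$ holding $n_0$ tokens followed by the entire sequence $(\omega_{x,n})_{n\ge1}$. These steps use only removed items. Algorithm 1 therefore agrees with this ideal process until it first meets an empty queue. On the events of Lemmas 3 and 4, the conclusions of Theorem 1 hold for the ideal process as well.

For the analysis, complete each halted rehearsal with independent draws from the true model, without changing any queue or count. Let $\mathbb E_i$ denote expectation given the first $i-1$ completed rehearsals. These determine the current target $\nu$, the bonuses, the function $\phi_i$, the utility $u_i$ and the policy $\pi_i$. Each newly removed transition is a fresh draw from its law. Thus the $i$th completed rehearsal is, conditionally, a true episode of $\pi_i$. Let $Z_i$ be its return and $B_i$ its value of $B$.

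We use a standard pair of inequalities. For an adapted sequence $Y_i\in[0,M]$ with conditional means $\bar Y_i$, each of the following holds for all partial sums with probability at least $1-e^{-\iota}$:
$$\sum Y_i\le2\sum\bar Y_i+M\iota,\qquad\sum\bar Y_i\le2\sum Y_i+2M\iota.\tag{7}$$
They follow from Ville's inequality, since $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$.

**The queues do not run out.** For each $x$, apply the first inequality of (7) to the visit counts of the completed ideal rehearsals. Apply the second to the visit counts of the real episodes, in their own filtration. In both cases $M=H$.

Suppose that no queue has run out before some epoch. Let $\Lambda(x)$ be the sum, over earlier rehearsals $i$, of the expected number of visits of $\pi_i$ to $x$. The first inequality gives $\bar m(x)\le2\Lambda(x)+H\iota$. By the stopping rule, throughout this epoch the ideal process has
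$$m(x)\le2\bar m(x)+H\le4\Lambda(x)+3H\iota.\tag{8}$$
The conditional expected visit counts of the earlier real episodes sum to $8\Lambda(x)$. By the second inequality, those episodes supplied at least $4\Lambda(x)-H\iota$ transitions. Together with the $4H\iota$ tokens, this covers (8). By induction, no queue runs out.

**The sum of bonuses.** Tokens are removed only at pairs that are not known. Hence each term of $B_i$ corresponds to a removal from a queue. The $n$th removal from queue $x$ contributes at most $4\beta/n$. Indeed, if $n\ge2H$, then (8) gives $\bar m(x)\ge n/4$, and otherwise $b(x)\le4\le4\beta/n$.

Summing over $x$ and $n\le KH$ gives $\sum_iB_i\le4\beta SA\iota$. The second inequality of (7) with $M=4H$ yields
$$\sum_i\bar B_i\le8\beta SA\iota+8H\iota\le9\beta SA\iota.$$
This proves (a).

**The target is optimistic.** Given any policy $\pi$, choose $\nu'\in\mathcal N$ with $W_1(\nu',\mu^\pi)\le1/K$. For $u\in\mathcal U_{\nu'}$, Theorem 1(a) and (4) give
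$$\langle u,\nu'\rangle\le\langle u,\mu^\pi\rangle+1/K\le\hat V(u)+\eta(\sigma^2+2/K)+1/K.$$
So $\nu'$ is plausible, and $\Phi(\nu')\ge\Phi(\mu^\pi)-L/K$. The chosen target $\nu$ is therefore plausible and satisfies $\Phi(\nu)\ge\Phi^*-L/K$.

**The mixture approaches the target.** For a rehearsal $i$ with target $\nu$, a point $z\in[0,1]$ and a sign $\varsigma\in\{-1,1\}$, define
$$\xi_i(z)=\rho_\nu(z)\big(\mathbf 1\{Z_i\le z\}-F_\nu(z)\big),\qquad X_i=(\varsigma-\phi_i)\xi_i-\frac\eta2\xi_i^2.$$
Then $|\eta X_i|\le1$ and $X_i^2\le5\xi_i^2$. For a deterministic interval $\mathcal I$ of indices, put
$$M_{\mathcal I,\varsigma}(z)=\exp\Big(\eta\sum_{i\in\mathcal I}\big(\mathbb E_iX_i-X_i-\eta\,\mathbb E_iX_i^2\big)\Big).$$
This has mean at most one, because $e^{-t}\le1-t+t^2$ for $|t|\le1$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-2K^2e^{-\iota}$ all intervals satisfy $\int_0^1(M_{\mathcal I,1}+M_{\mathcal I,-1})\le e^\iota$. Jensen's inequality then gives
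$$\int_0^1\max_\varsigma\ln M_{\mathcal I,\varsigma}(z)\,dz\le\iota.\tag{9}$$

Now let $\mathcal I$ be an epoch. If rehearsal $i$ finishes and updates $\phi_i$ to $\phi_i^+$, nonexpansiveness of clipping gives
$$2\eta X_i\le(\varsigma-\phi_i)^2-(\varsigma-\phi_i^+)^2.$$
If it halts, then $\phi$ is unchanged and $X_i\le2$. Hence $\sum_{i\in\mathcal I}X_i\le\frac1{2\eta}+2q$. By the definition of $M_{\mathcal I,\varsigma}$, at every $z$,
$$\sum_{i\in\mathcal I}(\varsigma-\phi_i)\,\mathbb E_i\xi_i\le\frac1{2\eta}+2q+\frac{\ln M_{\mathcal I,\varsigma}}\eta+6\eta\sum_{i\in\mathcal I}\mathbb E_i\xi_i^2.$$
Write $\mu_i=\mu^{\pi_i}$, so that $\mathbb E_i\xi_i=\rho_\nu(F_{\mu_i}-F_\nu)$. Maximize over $\varsigma$ and integrate over $z$. By (1) and (9),
$$\ell\,d_\nu(\bar\mu)\le\sum_{i\in\mathcal I}\langle u_i,\nu-\mu_i\rangle+\frac{2\iota}\eta+2q+6\eta\sum_{i\in\mathcal I}\mathbb E_i\int_0^1\xi_i^2.\tag{10}$$

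Plausibility (5) and Theorem 1(b) bound the terms of the first sum:
$$\langle u_i,\nu-\mu_i\rangle\le\eta\sigma^2+2/K+\eta\langle\Psi_\nu,\mu_i\rangle+8\bar B_i.$$
For the second sum, note that $|\mathbf 1\{z_\nu\le z\}-F_\nu(z)|=\min\{F_\nu(z),1-F_\nu(z)\}$. The triangle inequality therefore gives
$$\int_0^1\xi_i^2\le\int_0^1\rho_\nu^2\,\big|\mathbf 1\{Z_i\le z\}-F_\nu(z)\big|\,dz\le\Psi_\nu(Z_i)+\sigma^2.$$
Substitute both estimates into (10) and apply (4) to $\bar\mu$:
$$\ell\,d_\nu(\bar\mu)\le7\eta\ell\Big(2\sigma^2+\frac1K+d_\nu(\bar\mu)\Big)+\frac{2\ell}K+\frac{2\iota}\eta+2q+8\sum_{i\in\mathcal I}\bar B_i.$$
Since $7\eta\le1/2$, rearranging proves (b). The total failure probability is at most $\delta/2+(2SA+1+2K^2)e^{-\iota}\le\delta$. ∎

## D Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Work on the event of Theorem 2. By Assumption 1, an epoch contributes regret at most $8\ell L\,(1/K+d_\nu(\bar\mu))$. The lengths $\ell$ sum to at most $K$, and at most $SAn_0$ rehearsals halt. Every epoch except the last doubles some $\bar m(x)$, so there are at most $1+SA\log_2(KH)\le SA\iota$ epochs. Summing Theorem 2(b) and using Theorem 2(a),
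$$\mathrm{Reg}(K)\le CL\Big(\eta\sigma^2K+\frac{SA\iota^5}\eta+HS^2A\iota^2\Big).$$
Finally, $\eta\le\sigma^{-1}\sqrt{SA\iota^5/K}$, $\ 1/\eta\le14+\sigma\sqrt{K/(SA\iota^5)}$, and $L\sigma=\kappa$. ∎

**Corollary 1.** The first claim combines Proposition 1 and Theorem 3. For the second, let $G_L(t)=\int_0^t\min\{G',L\}$. This function is $L$-Lipschitz, $\kappa(G_L)\le\kappa(G)$, and
$$0\le G-G_L\le\int_0^1(G'-L)^+\le L^{1-p}\|G'\|_p^p.$$
Run Algorithm 1 on the objective $1-\int G_L(F_\mu)$ with $\kappa=4\kappa(G)$. Its regret for $\Phi_G$ exceeds the bound of Theorem 3 by at most $KL^{1-p}\|G'\|_p^p$. Choose $L=\|G'\|_p\,(K/(HS^2A))^{1/p}$. ∎

## E Proof of Theorem 4

Choose a point $t\in(0,1)$ at which $G$ is differentiable and $G'(t)\sqrt{t(1-t)}>\kappa'$. Let $d$ be the largest integer with $2^{d+1}+1\le S$.

The MDP starts at the root of a complete binary tree of depth $d$. At an internal node, the first action moves left and all other actions move right. Call the leaf–action pairs *arms*. Their number $N=2^dA$ satisfies $\max\{2,SA/4\}\le N\le SA$. Each arm leads to one of two absorbing states. The good state pays $1/H$ per step, and all other rewards are zero. Any remaining states are unreachable. The return is thus either $0$ or $z_0=(H-d-1)/H\ge1/2$.

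In model $0$, every arm reaches the bad state with probability $t$. In model $i$, that probability is lowered to $t-\epsilon$ for arm $i$, where
$$\epsilon=\tfrac18\sqrt{Nt(1-t)/K}.$$
For $K_0$ large enough, $\epsilon\le t/2$, and differentiability at $t$ gives
$$G(t-\tfrac34\epsilon)-G(t-\epsilon)\ge\frac{\kappa'\epsilon}{4\sqrt{t(1-t)}}=\frac{\kappa'}{32}\sqrt{N/K}.\tag{11}$$

Choose an arm $i$ that is pulled at most $K/N$ times in expectation under model $0$. Let $p_k$ be the probability with which $\pi^{(k)}$ pulls it. This is determined by the policy alone, because the tree is the same in all models. By the chain rule and the bound of KL divergence by $\chi^2$ divergence, the KL divergence of the interaction under model $0$ from that under model $i$ is at most
$$\frac KN\cdot\frac{2\epsilon^2}{t(1-t)}=\frac1{32}.$$
By Pinsker's inequality, the expectation of $\frac1K\sum_kp_k$ under model $i$ is at most $\frac1N+\frac18\le\frac58$. Hence, in expectation, at least $K/6$ episodes have $p_k\le3/4$.

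By (3), the regret of episode $k$ under model $i$ is $z_0\,(G(t-\epsilon p_k)-G(t-\epsilon))\ge0$. Monotonicity of $G$ and (11) now give
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac K6\cdot\frac12\cdot\frac{\kappa'}{32}\sqrt{N/K}\ge\frac{\kappa'}{768}\sqrt{SAK}.\qquad∎$$

## F Proofs of Auxiliary Lemmas

We use Bernstein's inequality in the following form. For fixed $f$, $x$ and $n$, with probability at least $1-2e^{-t}$,
$$|(\hat P_x^n-P_x)f|\le\sqrt{2t\,\mathrm{Var}_x(f)/n}+t\|f\|_\infty/n.\tag{12}$$

### F.1 Proof of Lemma 1

For $j=0$, we have $|w(z)-w(z_\nu)|\le2|\int_{z_\nu}^z\rho|$. This is at most $2$, and its square is at most $4\Psi(z)$ by Cauchy–Schwarz.

For $j\ge1$, cut $[0,1]$ at the multiples of $2^{-j}$, at $z_\nu$, and at the points where $\Psi=2^i/K$ for an integer $i\ge1$. Since $\rho>0$, the function $\Psi$ is strictly monotone on each side of $z_\nu$. There are thus at most $2^j+1+2\log_2(2K)\le k_j$ closed cells. On each cell $I$,
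$$\int_I\rho^2=\max_I\Psi-\min_I\Psi\le\min_I\Psi.$$
Define $v_j(z)=\max_I\{\min_Iw-2\operatorname{dist}(z,I)\}\in\mathcal T_{k_j}$. Since $w$ is $2$-Lipschitz, $v_j\le w$. For $z\in I$,
$$w(z)-v_j(z)\le w(z)-\min_Iw\le2\int_I\rho.$$
This is at most $2^{1-j}$. Its square is at most $4|I|\int_I\rho^2\le2^{2-j}\Psi(z)$. ∎

### F.2 Proof of Lemma 2

Along the trajectory, let $g_t=V^w_t(s_t,y_t)-P_{x_t}V^w_{t+1}\ge0$. Telescoping gives $\mathbb E^\pi\sum_{t\ge h}g_t=V^w_h(s,y)-\mathbb E^\pi w(Z)$.

Fix $j$, and abbreviate $D_t=D^j_t(s_t,y_t)$ and $\bar D_t=P_{x_t}D^j_{t+1}$. By Lemma 1, both have absolute value at most $2^{1-j}$. Since $V_t^{v_j}\ge P_{x_t}V_{t+1}^{v_j}$ by (2), we have
$$D_t-\bar D_t\le g_t.$$
For $j=0$ this is an equality, because $V^{v_0}$ is constant. For $j\ge1$, both $D_t$ and $\bar D_t$ are nonnegative, because $v_j\le w$. In either case,
$$D_t^2-\bar D_t^2=(D_t-\bar D_t)(D_t+\bar D_t)\le2^{2-j}g_t.$$
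Therefore
$$\begin{aligned}\mathbb E^\pi\sum_{t=h}^H\mathrm{Var}_{x_t}(D^j_{t+1})&=\mathbb E^\pi\Big[D_{H+1}^2-D_h^2+\sum_{t=h}^H(D_t^2-\bar D_t^2)\Big]\\&\le2^{2-j}\,\mathbb E^\pi\Big[\Psi(Z)+\sum_{t=h}^Hg_t\Big],\end{aligned}$$
where Lemma 1 bounds $D_{H+1}^2=(w-v_j)^2(Z)$. Multiply by $2^j/(8\iota)$ and sum over the $\iota+1\le2\iota$ values of $j$. ∎

### F.3 Proof of Lemma 3

For $1\le j\le\iota$, let $\mathcal F_j$ be the class of functions
$$(s',r)\mapsto(V^v_{h+1}-V^{v'}_{h+1})(s',\min\{1,y+r\}),\qquad v,v'\in\mathcal T_{k_j},\quad h\le H,\quad y\in[0,1].$$
This class is deterministic, since it involves only the true model. For each $h$, it has $6k_j+1$ bounded real parameters. Moving each parameter by at most $\epsilon$ moves the function by at most $10\epsilon$ in the supremum norm. With $\gamma=2^{-\iota}$, the class $\mathcal F_j$ therefore has a $\gamma$-net of log-cardinality at most $C2^j\iota^2$.

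Apply (12) to all net elements with $t_j=C'2^j\iota^2$, for a large enough universal constant $C'$. Take a union bound over the nets and over $j$, $x$ and $n$. With probability at least $1-\delta/4$, every $f\in\mathcal F_j$ satisfies
$$|(\hat P_x^n-P_x)f|\le2\gamma+\big(\sqrt{\mathrm{Var}_x(f)}+\gamma\big)\sqrt{2t_j/n}+(\|f\|_\infty+\gamma)\,t_j/n.$$

Now fix $\nu$, $u$, $h$ and $y$. Let $f_j=V_{h+1}^{v_j}-V_{h+1}^{v_{j-1}}=D_{h+1}^{j-1}-D_{h+1}^j$. As a function of $(s',r)$ it belongs to $\mathcal F_j$, and $\|f_j\|_\infty\le6\cdot2^{-j}$. Since $\gamma\le\min\{2^{-j},1/n\}$, we obtain
$$|(\hat P_x^n-P_x)f_j|\le C\iota\sqrt{2^j\,\mathrm{Var}_x(f_j)/n}+C\iota^2/n.$$

Write $V^w_{h+1}=v_0+\sum_{j=1}^\iota f_j+D^\iota_{h+1}$. The constant $v_0$ contributes no error, and $D^\iota_{h+1}\in[0,2\gamma]$ contributes at most $2/n$. Moreover,
$$\sum_{j=1}^\iota2^j\,\mathrm{Var}_x(f_j)\le6\sum_{j=0}^\iota2^j\,\mathrm{Var}_x(D^j_{h+1})=48\,\iota\,c_h.$$
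By Cauchy–Schwarz over $j$ and the AM–GM inequality,
$$|(\hat P_x^n-P_x)V^w_{h+1}|\le C\iota^2\sqrt{c_h/n}+C\iota^3/n\le\theta c_h+\frac{C\iota^4}{\theta n}.\qquad∎$$

### F.4 Proof of Lemma 4

We first treat sets $E=\{s'\}\times I$, where $I$ is an interval. Number the states, and generate each sample by applying the quantile function of $2s'+r$ under $P_x$ to a uniform variable. The preimage of $E$ is then an interval. It lies between two intervals whose endpoints are multiples of $1/(KH)$ and whose lengths differ by at most $2/(KH)\le2/n$.

Apply (12) with $t=C\iota$ to the uniform variables and all such grid intervals, and take a union bound over these intervals, $x$ and $n$. With probability at least $1-\delta/4$, all sets $E$ satisfy
$$|(\hat P_x^n-P_x)(E)|\le C\sqrt{P_x(E)\iota/n}+C\iota/n\le\theta P_x(E)+\frac{C\iota}{\theta n}.\tag{13}$$

For $f$ as in the lemma, let $N(t)=S+\#\{(s',r):f(s',r)=t\}$. Each $f(s',\cdot)$ has total variation at most $3$, so Banach's indicatrix theorem gives $\int_0^4N(t)\,dt\le7S$. Whenever $N(t)$ is finite, $\{f>t\}$ is a disjoint union of at most $N(t)$ sets of the form $E$. Summing (13) over them gives
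$$|(\hat P_x^n-P_x)\{f>t\}|\le\theta P_x\{f>t\}+\frac{C\iota N(t)}{\theta n}.$$
Integrating over $t\in[0,4]$ proves the lemma. ∎
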